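# Lipschitz cyclic optimal maps for repulsive costs on the cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Marino, Gerolin and Nenna solved the $N$-marginal transport problem for the uniform measure on the $d$-dimensional cube and a convex function of the sum by means of a discontinuous fractal cyclic map. We prove that there is a bi-Lipschitz cyclic optimal map whenever $dN$ is even and $N\neq3$. In every other case, for a strictly convex function, no cyclic optimal map is continuous on the closed cube.

## Introduction

Our purpose is to determine how regular a deterministic solution can be for the problem
$$(\mathcal{MK})\qquad \min\Big\{\int h(x_1+\dots+x_N)\,d\gamma\ :\ \gamma\in\Pi_N(\mu)\Big\}.$$
Here $h:\mathbb R^d\to\mathbb R$ is convex and $\Pi_N(\mu)$ is the set of plans whose $N$ marginals equal $\mu$. The choice $h(z)=|z|^2$ is equivalent to the repulsive harmonic cost $-\sum_{j<k}|x_j-x_k|^2$. For indistinguishable particles one looks for minimizers $(Id,T,\dots,T^{(N-1)})_\sharp\mu$ with $T^{(N)}=Id$.

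For the uniform measure on a cube, Di Marino, Gerolin and Nenna [4, Theorem 4.6] found such a map for all $d$ and $N$ by permuting digits in base $N$. For $N\ge3$ it is discontinuous and nowhere differentiable. They noted that the central reflection is optimal for even $N$, and showed that for $d=1$ and odd $N$ no cyclic optimal map is almost everywhere differentiable.

Related work concerns existence. Plans with constant sum are studied under the name of complete mixability, starting with Gaffke and Rüschendorf [5]; see [11, 12] and Zimin [13]. Gerolin, Kausamo and Rajala [6] constructed an absolutely continuous marginal with no optimal map at all. To our knowledge, no continuous cyclic optimal map on a cube was known for any odd $N$.

### Organization of this paper

Section 1 states the results and Section 2 proves the obstructions. Section 3 solves a limit problem on the boundary of the square. Section 4 perturbs that solution into an exact one. Section 5 treats odd dimensions.

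### What is new?

(i) *Bi-Lipschitz cyclic solutions:* in every even dimension and for every odd $N\geq5$, the map of [4] can be replaced by a bi-Lipschitz homeomorphism. It cannot be replaced by a $C^1$ map (Theorem 1.2).

(ii) *A complete list of exceptions:* continuity on the closed cube is impossible exactly when $dN$ is odd or $N=3$ (Theorem 1.2).

(iii) *Non-uniform marginals:* the bi-Lipschitz solutions persist under small even perturbations of the planar density (Theorem 1.4).

(iv) *Odd dimensions:* for all $d\geq2$ and $N\ne3$ there is a cyclic optimal map with finitely many Lipschitz pieces (Proposition 5.1).

## 1. Cyclic optimal maps on the cube

Let $Q_d=[-1,1]^d$. Unless stated otherwise, $\mu$ is the uniform probability on $Q_d$. A map $T$ is *cyclic* if $T_\sharp\mu=\mu$ and $T^{(N)}=Id$ a.e. It is *flat* if $Id+T+\dots+T^{(N-1)}=0$ a.e.

**Lemma 1.1** ([4, Lemma 4.3]). *A flat cyclic map for a compactly supported measure is optimal for every convex $h$. On the cube, if $h$ is strictly convex, every cyclic optimal map is flat.*

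*Proof.* A measure with a flat cyclic map has barycenter $0$. By Jensen's inequality every plan then costs at least $h(0)$. On the cube this value is attained [4, Theorem 4.6], and the second claim is the equality case. ∎

**Theorem 1.2.** *Let $d\ge1$, $N\geq2$, and let $h$ be strictly convex. The following are equivalent.*

*(a) Some cyclic optimal map is continuous on $Q_d$.*

*(b) Some bi-Lipschitz homeomorphism of $Q_d$ is cyclic and optimal for all convex functions of the sum simultaneously.*

*(c) The product $dN$ is even and $N\neq3$.*

*If $N$ is odd, no cyclic optimal map is $C^1$ on $Q_d$.*

**Corollary 1.3.** *The repulsive harmonic cost on $Q_d$ has a continuous, or equivalently a bi-Lipschitz, cyclic optimal map if and only if $dN$ is even and $N\ne3$.*

**Theorem 1.4.** *For each odd $N\geq5$ there is $\eta>0$ with the following property. Let $\rho_1,\dots,\rho_k$ be even functions on $Q_2$ with $\|\rho_j-1\|_{C^2}<\eta$. Then the probability on $Q_{2k}$ with density proportional to $\rho_1\otimes\dots\otimes\rho_k$ has a bi-Lipschitz flat cyclic map.*

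Clearly (b) implies (a). For even $N$ the map $-Id$ gives (b). Products of flat cyclic maps are flat and cyclic, so the implication (c)⇒(b) reduces to $d=2$ and odd $N\geq5$.

## 2. Why can continuity fail?

*Proof of (a)⇒(c).* A continuous cyclic optimal map $T$ satisfies $T^{(N)}=Id$ and the flatness identity everywhere. It is therefore a homeomorphism of $Q_d$ and preserves $\partial Q_d$.

Suppose that $dN$ is odd. If $d=1$, the map $T$ has odd order and so fixes both endpoints. If $d\geq3$, its restriction to the even-dimensional sphere $\partial Q_d$ has degree $1$, so it has a fixed point by the Lefschetz theorem. But flatness forces every fixed point to be $0$.

Suppose that $N=3$. Let $x=(1,\dots,1)$, $y=T(x)$ and $z=T(y)$. Since $y_j+z_j=-1$, all coordinates of $y$ and $z$ lie in $[-1,0]$. Put $A=\{j:z_j=-1\}$, so that $y_j=0$ for $j\in A$. As $y\in\partial Q_d$, some coordinate of $y$ outside $A$ equals $-1$. Hence $y'=y-\eta\sum_{j\in A}e_j$ lies on $\partial Q_d$ for small $\eta>0$.

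Let $z'=T(y')$ and $x'=T(z')$. For $j\in A$ we have $z'_j=\eta-x'_j>-1$. All the other inequalities defining the cube are strict at $z$, and hence at $z'$. Thus $z'$ is an interior point, a contradiction. ∎

*Proof of the last assertion of Theorem 1.2.* A periodic $C^1$ map is a diffeomorphism and carries tangent cones onto tangent cones. It therefore permutes the vertices of the cube, and an odd number of vertices cannot sum to zero. ∎

## 3. Moving $N$ points along the boundary of the square

In Sections 3 and 4, $N=2m+1\geq5$ and $\mathbb R^2=\mathbb C$. We shall construct $T$ on a thin frame $\{1\le\|x\|_\infty\le1+\varepsilon\}$, with the same action on both boundary curves, and fill the square with scaled copies. This section solves the limit problem $\varepsilon=0$. "PL" means continuous and piecewise affine, with finitely many pieces per period.

### 3.1. Balanced maps

Let $\Sigma=[0,1]\times\mathbb R$, with coordinates $(s,\theta)$. The *sides* of $\Sigma$ are the rectangles $\Sigma_l=[0,1]\times[lN,(l+1)N]$. Write
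$$f_j(s,\theta)=f(s,\theta+2j),\qquad \{f,g\}=\partial_sf\,\partial_\theta g-\partial_\theta f\,\partial_sg .$$
A continuous map $x:\Sigma\to\mathbb C$ is *odd* if $x_N=-x$. For such a map put
$$Sx=\sum_{j=0}^{N-1}(-1)^jx_j=\sum_{k=0}^{N-1}x_{2k},$$
and note that $(Sx)_1=-Sx$. We call $x$ *balanced* if it is odd and $Sx=0$.

On $\Sigma_l$ write $x=i^l(x^\perp+ix^\parallel)$ with real components. The Jacobian of $x$ is $\{x^\perp,x^\parallel\}$. The components of an odd map are $2N$-periodic in $\theta$, and we regard them as functions on the disjoint union $\Sigma_0\sqcup\Sigma_1$.

Let $R'=[0,1]\times[0,1]$ and $R''=[0,1]\times[1,2]$. Their translates by $(0,2j)$, $0\le j<N$, tile $\Sigma_0\cup\Sigma_1$ and are called *pieces*. For each of the two squares, the indices $j$ form two *groups* $G_0,G_1$, according to the side containing the translate. The sizes are $(m+1,m)$ on $R'$ and $(m,m+1)$ on $R''$. An odd map is balanced exactly when, on both squares,
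$$\sum_{G_0}(-1)^jx_j^\parallel=-\sum_{G_1}(-1)^jx_j^\perp,\qquad \sum_{G_1}(-1)^jx_j^\parallel=\sum_{G_0}(-1)^jx_j^\perp. \tag{1}$$

An index, or its piece, is *free* if its group has at least three elements. For $N\geq7$ all indices are free. For $N=5$ each square has a free triple and a *pair* $q'<q$. The pair pieces are the second and the fourth on each side.

### 3.2. Loops and sweeps

A *loop* is a balanced PL map depending only on $\theta$, with $x^\perp=1$, whose component $a=x^\parallel$ increases strictly from $-1$ to $1$ on each side. It parametrizes $\partial Q_2$.

Points $-1<c_1<\dots<c_p<1$ cut $[-1,1]$ into gaps of lengths $g_0,\dots,g_p$. For $x^\perp=1$, condition (1) says that in each group $c_1-c_2+c_3-\cdots$ equals $0$ if $p$ is odd and $-1$ if $p$ is even. Equivalently,
$$g_0+g_2+\dots=g_1+g_3+\dots=1 .$$
Let $B_p$ be the set of such $p$-tuples, with the additional requirement $g_0+g_p<1$ when $p\ge3$. A *configuration* is an element of $B_p\times B_{N-p}$ with $p\in\{m,m+1\}$.

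We shall use the following families $c(r)$, $0<r<1$. For even $p$, put $c_k(r)=-1+\frac2p(k-1+r)$. For odd $p$, keep this formula for $k\geq4$ and put
$$c_1=-1+\tfrac3p r,\qquad c_2=-1+\tfrac6pr,\qquad c_3=-1+\tfrac3p(1+r).$$
These three points come from the classical coupling of [5]. In both cases
$$\int_0^1\sum_k\varphi(c_k(r))\,dr=\frac p2\int_{-1}^1\varphi. \tag{2}$$
We have $c(r)\in B_p$ for $p\neq3$. For $p=3$ we have $c(r)=(r-1,2r-1,r)$, and $\lambda c(r)\in B_3$ for $\lambda>1$ close to $1$.

**Lemma 3.1.** *Every configuration equals $(a_j(\theta_0))_j$ for some loop, where $\theta_0=\frac12$ if $p=m+1$ and $\theta_0=\frac32$ if $p=m$.*

*Proof.* We treat the sides separately. Consider one carrying $p$ points. The numbers $\theta_0+2j$ cut its parameter interval into $p+1$ intervals. Translate these by even integers to intervals $W_0,\dots,W_p$ inside $W=[\theta_0,\theta_0+2]$. Then $W_k=W$ for $0<k<p$.

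It suffices to find piecewise constant slopes $\sigma_k$, positive on $W_k$ and zero elsewhere, with $\int\sigma_k=g_k$ and $\sum(-1)^k\sigma_k=0$. Indeed, $Sx$ is then constant, and it vanishes at $\theta_0$.

Take $\sigma_0,\sigma_p$ constant on their intervals. If $p=2$, then $W_0\cup W_2=W$, and we set $\sigma_1=\sigma_0+\sigma_2$. If $p\geq3$, let $\sigma=\sigma_0+\sigma_p+\frac12(1-g_0-g_p)$, which has integral $1$. For each parity, subtract from $\sigma$ the end slopes whose index has that parity. The remainder is positive. Share it among the inner indices of that parity in proportion to $g_k$. ∎

Fix a loop $\Gamma_*$.

**Definition 3.2.** A *sweep* is a balanced PL map $\Gamma$ such that each $\Gamma(s,\cdot)$ is a loop and $\Gamma(0,\cdot)=\Gamma(1,\cdot)=\Gamma_*$. It comes with a partition of $R'$ and $R''$ into triangles, called *cells*, on which all $a_j=\Gamma_j^\parallel$ are affine. We require:

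- **(G1)** On each cell the forms $da_j$ are pairwise non-parallel, except that $da_{q'}=da_q$ for a pair.
- **(G2)** No $a_j$ is constant on an edge of a cell, unless its value there is $\pm1$.

Sweeps can be concatenated in the variable $s$, followed by rescaling.

**Lemma 3.3.** *Every configuration is the value of $(a_j)_j$ at a vertex of some sweep.*

*Proof.* Take the loop of Lemma 3.1. Form a grid with rows $s=0,\frac14,\frac12,\frac34,1$ and a $2$-periodic set of columns containing the integers, $\theta_0$, and the breakpoints of this loop and of $\Gamma_*$. Use $\Gamma_*$ on the outer rows and the new loop on the others. Cut the rectangles by diagonals and interpolate affinely. Then (1) holds and $\partial_\theta a>0$.

Perturb the values at the vertices of the inner rows, except $(\frac12,\theta_0)$, preserving (1), periodicity and the corner values $\pm1$. Every other coordinate can be varied, because each equation in (1) involves at least $m\geq2$ of them. A small generic perturbation gives (G2).

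Finally, split each triangle at its barycenter and perturb the values there. Any two coordinates not forming a pair can be varied independently, and they are not both constant on an old edge. A small generic choice gives (G1) and keeps (G2). ∎

For $N=5$ call a sweep *wide* if on each side, writing $\alpha_s(\theta)=a(s,5l+\theta)$, there are $s_0,s_1$ with
$$\alpha_{s_0}(2)<\alpha_1(1),\qquad \alpha_{s_1}(3)>\alpha_1(4). \tag{3}$$
Wide sweeps exist: concatenate sweeps through $(-1+\eta,-1+3\eta,2\eta)\in B_3$ and through its mirror image, on both sides. For $N\geq7$ call every sweep wide. By (3) and (G2), a wide sweep has the following property.

- **(W)** On each side, every $c\in(-1,1)$ is the value of a free $a_j$ at an interior point of a cell.

### 3.3. Weights with uniform projection

A triangle is *good* if it lies in a cell and its edges satisfy (G2). A *weight* on a sweep is a finite linear combination $K$ of indicators of good triangles.

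Let $X$ be the space of PL functions on two disjoint copies of $[-1,1]$, one for each side. Its norm is the supremum plus the sum of the absolute jumps of the derivative. Define $\nu(K)$ as the density of
$$\sum_j(a_j)_\sharp(K\,ds\,d\theta),$$
each term being placed on its own side. Then $\nu(K)\in X$. Indeed, if $a_j$ has distinct values $c_1,c_2,c_3$ at the vertices of a triangle $\Delta$, the projection of $\Delta$ is the tent function
$$2|\Delta|\sum_{k=1}^3\frac{(c-c_k)_+}{\prod_{k'\neq k}(c_{k'}-c_k)}. \tag{4}$$
An edge with value $\pm1$ gives a half tent at that endpoint.

We want a positive weight with $\nu(K)=1$. Duality for constant-sum couplings is classical, see [12, Theorem 1], but we need a version that produces finitely many pieces.

**Lemma 3.4.** *For a wide sweep there are a finite-dimensional space $Z\subset X$ and a constant $C$ such that each $f\in X$ equals $\nu(K)+z$, with $z\in Z$ and $\|K\|_\infty+\|z\|\le C\|f\|$.*

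*Proof.* Fix a closed cell, a point $P$ in it and a free index $j$. Choose generic points $P_0,\dots,P_N$ inside the cell. For $P'$ in the cell near $P$, put $e_k=P_k-P'$. The triangles $P'P_0P_k$, $1\le k\le N$, are good. By (4), the projection of the $k$-th one under $a_{j'}$ contains the ramp $(c-a_{j'}(P'))_+$ with coefficient
$$\frac{|\det(e_0,e_k)|}{da_{j'}(e_0)\,da_{j'}(e_k)}.$$

Discard the repeated row of a pair. Up to nonzero row and column factors, this is a Cauchy matrix, and it has full row rank by (G1). So a combination of these triangles projects to $(c-a_j(P'))_+$ plus ramps at the fixed points $a_{j'}(P_k)$. All coefficients stay bounded for $P'$ near $P$.

By compactness finitely many such neighborhoods cover all cells, for all free indices. Let $Z$ be spanned by the corresponding fixed ramps and the affine functions on each side. Expand $f$ in ramps and use (W). ∎

**Lemma 3.5.** *Let $u$ be a bounded linear functional on $X$ with $u(1)\le0$. Suppose that $u(\nu(K))\geq0$ for all sweeps and all weights $K\geq0$. Then $u=0$.*

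*Proof. Step 1: $u$ is a measure.* Fix $c\in[-1,1]$ on one side. Some cell of a wide sweep contains a segment on which a free $a_j$ equals $c$: use (W), or an edge if $c=\pm1$. Take three inner points of the segment. By (G1), every other $a_k$ separates them.

Moving these points slightly, we obtain any sufficiently narrow tent near $c$, or half tent at an endpoint, as the $a_j$-projection of a good triangle. Give the triangle unit mass. Its other projections stay bounded in $X$, so $u\geq-C$ on these unit-mass tents.

A nonnegative $f\in X$ is a nonnegative combination of arbitrarily narrow tents and half tents. By compactness, $u(f)\geq-C\int f$. Hence $u$ is a finite measure with nonnegative singular part. Let $\varphi_0,\varphi_1$ be the densities of its absolutely continuous part on the two sides. Their means satisfy $\bar\varphi_0+\bar\varphi_1\le0$.

*Step 2: a pointwise inequality.* Let $E_l$ be the full-measure set of points $c$ with $|u-\varphi_l(c)\mathcal L^1|([c-r,c+r])=o(r)$. Take a configuration $(c,c')$ with coordinates in $E_0$ and $E_1$ respectively. Realize it at a vertex by Lemma 3.3, and shrink a generic triangle of unit mass homothetically to that vertex. This gives
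$$\sum_k\varphi_0(c_k)+\sum_k\varphi_1(c'_k)\geq0 .$$

Let $\kappa_{l,p}$ be the infimum of $\sum_k\varphi_l(c_k)$ over $B_p\cap E_l^p$. Then $\kappa_{0,p}+\kappa_{1,N-p}\geq0$. Also $\sum_k\varphi_l(c_k(r))\geq\kappa_{l,p}$ for a.e. $r$; for $p=3$ this uses the continuity of dilations in $L^1_{\rm loc}$. By (2), $\kappa_{l,p}\le p\bar\varphi_l$. Summing over $l=0,1$ and $p=m,m+1$ gives
$$0\le\sum\kappa_{l,p}\le N(\bar\varphi_0+\bar\varphi_1)\le0 .$$
All these inequalities are therefore equalities. Thus $p\bar\varphi_0+(N-p)\bar\varphi_1=0$ for both values of $p$, and so $\bar\varphi_l=\kappa_{l,p}=0$.

*Step 3: the densities vanish.* Write $\varphi=\varphi_l$, and let $p$ be the even one of $m,m+1$.

If $p=2$, the function $\varphi(r-1)+\varphi(r)$ is nonnegative with zero integral, so it vanishes a.e. The inequality along $(r-1,2r-1,r)$ then gives $\varphi\geq0$. Hence $\varphi=0$.

If $p\geq4$, identify $[-1,1]$ with $\mathbb R/2\mathbb Z$. All circular gaps of any $c\in B_p$ are shorter than $1$, so almost every rotation of $c$ lies in $B_p$ after reordering. Thus $\sum_k\varphi(c_k+r)$ is nonnegative with zero mean in $r$, and it vanishes a.e. It follows that $\hat\varphi(n)\sum_ke^{i\pi nc_k}=0$ on $B_p$. Differentiating along $(1,1,0,\dots)$ and then along $(0,1,1,0,\dots)$ gives $\hat\varphi(n)=0$ for $n\ne0$. Again $\varphi=0$.

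Finally, $u$ is now a nonnegative measure with $u(1)\le0$. ∎

**Proposition 3.6.** *Some wide sweep carries a weight $J$ with $\operatorname{ess\,inf}J>0$ and $\nu(J)=1$.*

*Proof.* Let $\mathcal C$ be the set of all $\nu(J)$, over all sweeps and all weights with positive essential infimum. By concatenation it is a convex cone. Its span $Y$ contains every $\nu(K)$.

By Lemma 3.4, $X/Y$ is finite-dimensional and the quotient map is bounded. If $Y\neq X$, some nonzero bounded functional vanishes on $Y$. It or its negative contradicts Lemma 3.5. So $Y=X$.

Append to the sweep of Lemma 3.4 finitely many sweeps representing a basis of $Z$. On the resulting sweep every $f$ equals $\nu(K)$ with $\|K\|_\infty\le C\|f\|$. Hence $\mathcal C$ has nonempty interior. By the Hahn–Banach theorem and Lemma 3.5, the constant $1$ is an interior point.

Take any $f\in\mathcal C$ coming from a wide sweep. For small $\eta>0$ we have $1-\eta f\in\mathcal C$. Concatenate the sweeps for $\eta f$ and $1-\eta f$. ∎

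### 3.4. The height function

Fix this sweep and extend $J$ with period $2$ in $\theta$. On each side use $(s,a)$ as coordinates and define, as in the Knothe rearrangement,
$$b(s,a)=\int_0^s\frac{J}{\partial_\theta a}(s',a)\,ds'.$$
The function $b$ is PL, because $J$ and $\partial_\theta a$ are built from good triangles. It equals $0$ at $s=0$ and $\nu(J)=1$ at $s=1$. Thus $y=(b,a)$ is a PL homeomorphism from each side onto $[0,1]\times[-1,1]$, and
$$\{b_j,a_j\}=J\quad\text{for all }j. \tag{5}$$
We call the lines $a=\mathrm{const}$ *level lines*.

For $N=5$ we need one more preparation. Let $F(f)=f_{j_1}-f_{j_2}+f_{j_3}$, where $j_1<j_2<j_3$ is the free triple. On both squares, one of the equations (1) reads
$$x^\parallel_q-x_{q'}^\parallel=F(x^\perp). \tag{6}$$
In particular $a_q=a_{q'}+1$. Let $\Omega$ be the image under $y_q$ of the square considered.

**Lemma 3.7.** *Let $N=5$. We can modify $b$ and $J$, and modify $a$ by an arbitrarily small amount on the pair pieces only, so that:*

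*(i) $\Gamma$ remains balanced, $y$ remains a PL homeomorphism with the same boundary values, and (5) holds with $\operatorname{ess\,inf}J>0$;*

*(ii) $\{F(b),a_q\}\neq0$ a.e.;*

*(iii) $F(b)\circ y_q^{-1}$ is affine on each part of a polygonal partition of $\Omega$ with no edge on a level line.*

*Proof. Step 1: property (ii).* On a cell $\Delta$ consider the four constant vector fields $D_j=\{\cdot,a_j\}$, $j\in\{j_1,j_2,j_3,q\}$. Let $\Psi$ be a $C^3$ piecewise quartic function supported in $\Delta$. Add $\prod_{k\neq j}D_k\Psi$ to $b_j$, and give $b_{q'}$ the same increment as $b_q$. The increments are PL and vanish on $\partial\Delta$. All brackets in (5) change by $\prod_kD_k\Psi$. For small $\Psi$, the function $b$ still increases along level lines, so (i) holds.

Suppose that $\Psi=\ell^4$ on some region, where $\ell\not\equiv0$ is affine and vanishes on an edge of $\Delta$. Put $\lambda_j=D_j\ell$. Since $\lambda_{j_2}=\lambda_{j_1}+\lambda_{j_3}$, the bracket in (ii) changes on that region by
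$$24\lambda_q^2\,(\lambda_{j_1}^2+\lambda_{j_1}\lambda_{j_3}+\lambda_{j_3}^2).$$
This is nonzero by (G1) and (G2).

Such functions are supplied by simplex splines [9]. Given seven knots in the plane, no three collinear, there is a $C^3$ function that is positive exactly in the interior of their convex hull and is a polynomial of degree at most four on each region cut out by the segments between knots.

For each edge of $\Delta$, take as knots the three vertices and four interior points near the opposite vertex. On the region adjacent to the edge, the spline vanishes to fourth order along the edge, so it is a nonzero multiple of $\ell^4$. That region contains the triangle spanned by the edge and the barycenter. These three triangles cover $\Delta$, so a small generic combination of the three splines gives (ii).

*Step 2: property (iii).* We first describe a model map. Inside the square with vertices $i^k$, place the square with vertices $i^k\zeta$, where $\zeta=\frac12e^{i(\pi/4-\eta)}$. Divide the region between them into the triangles $i^k(1,i,\zeta)$ and $i^k(i,i\zeta,\zeta)$. Fix the outer vertices, rotate the inner square by $2\eta$, and extend affinely.

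Triangles of the first kind keep their area by reflection symmetry, and hence so do the others. For small $\eta>0$ this is an area-preserving PL homeomorphism that fixes the boundary and has differential close to the identity. The images of the edges and of the vertical diagonal contain no vertical segment.

Triangulate $\Omega$ so that $F(b)\circ y_q^{-1}$ is affine on each triangle. By (G2), $\partial\Omega$ has no level edge. Make each level edge the diagonal of a thin parallelogram within the two adjacent triangles. Let $\omega$ be the identity outside these parallelograms. On each of them let $\omega$ be an affine copy of the model, with the level edge as vertical diagonal.

Precompose both $y_q$ and $y_{q'}$ with $y_q^{-1}\omega y_q$. This map fixes the boundary of the square and preserves $J\,ds\,d\theta$, so (i) persists. The function in (iii) is precomposed with $\omega^{-1}$, which gives (iii). Property (ii) says that the finitely many values of its $b$-derivative are nonzero, and this persists for small $\eta$. ∎

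## 4. From the boundary to the whole square

### 4.1. A linear lemma

Given a finite family of triangles, let $\delta(z)$ be the distance from $z$ to the boundary of its triangle. Let $\Lambda^0$ be the Banach algebra with norm
$$\sup|f|+\sup_{0<|z-z'|\le\delta(z)/2}\delta(z)^{1/2}\frac{|f(z)-f(z')|}{|z-z'|^{1/2}}.$$
Let $\Lambda^1$ be the Banach space of Lipschitz functions with gradient in $\Lambda^0$.

The next lemma adapts known ideas to these spaces: Smith's use of the Nullstellensatz [10] and the integral formulas of Sobolev and Bogovskii [2]. See [3, 8] for the general theory.

**Lemma 4.1.** *Let $\Delta$ be a triangle and $A(D)$ a homogeneous first-order system with real constant coefficients. Assume that $A(\xi)$ is surjective for all $\xi\in\mathbb C^2\setminus\{0\}$. Then there is $r$ such that every vector-valued $g\in\Lambda^0(\Delta)$ orthogonal to the polynomials of degree less than $r$ equals $A(D)V$, with $V\in\Lambda^1(\Delta)$ vanishing on $\partial\Delta$.*

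*Proof.* The maximal minors of $A(\xi)$ have no common zero other than $0$. By the Nullstellensatz and Cramer's rule, for some $r$ and all $|\alpha|=r$ we have $\xi^\alpha I=A(\xi)B_\alpha(\xi)$, with $B_\alpha$ real, polynomial and homogeneous of degree $r-1$.

Choose a smooth function $\vartheta$ of integral $1$, compactly supported inside $\Delta$, and put
$$U_\alpha(z)=\frac r{\alpha!}\int_\Delta g(z')(z-z')^\alpha\int_1^\infty\vartheta\big(z'+\lambda(z-z')\big)\lambda\,d\lambda\,dz'.$$
Expand a test function at $z'$ about $w$ by Taylor's formula with remainder of order $r$, and integrate against $g(z')\vartheta(w)$. The polynomial terms drop out. The substitution $w=z'+\lambda(z-z')$ then gives $g=\sum_\alpha\partial^\alpha U_\alpha$.

The kernel vanishes unless $z$ lies on a segment from $z'$ to $\operatorname{supp}\vartheta$. Since $\delta$ is concave, this forces $|z-z'|\le C\delta(z)$. Write $\int_1^\infty=\int_0^\infty-\int_0^1$. The second term contributes a smooth kernel. The first contributes $H(z',z-z')$, where $H(z',e)$ is smooth for $e\neq0$ and homogeneous of degree $r-2$ in $e$. In particular $|D^{r-1}U_\alpha|\le C\delta$.

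Fix $z_0$, put $\delta_0=\delta(z_0)$, and split $g$ by a cutoff equal to $1$ on $B(z_0,\delta_0/4)$ and supported in $B(z_0,\delta_0/2)$. On $B(z_0,\delta_0/8)$ the far part contributes at most $C\delta_0^{r-k}$ to $D^kU_\alpha$, for $k=r,r+1$. After rescaling by $\delta_0$, the near part of $g$ is uniformly bounded in $C^{1/2}$, and the classical Schauder estimate for such kernels applies to it. Hence $D^rU_\alpha\in\Lambda^0$.

Take $V=\sum_\alpha B_\alpha(D)U_\alpha$. ∎

### 4.2. The nonlinear system

Choose $\chi\in C_c^\infty(2,5)$ with $\sum_{j\in\mathbb Z}\chi(\theta+2j)=1$. For an odd map $x$ define
$$\mathcal Px=x-i^{l+1}\chi(\theta-lN)\operatorname{Im}(i^{-l}Sx)\quad\text{on }\Sigma_l .$$
When $S$ is applied to the correction term, side $0$ contributes $i\operatorname{Im}Sx$ and side $1$ contributes $\operatorname{Re}Sx$. So $\mathcal Px$ is balanced. The operator $\mathcal P$ leaves unchanged the component $x^\perp$, the first two pieces of each side, and any line $s=\mathrm{const}$ on which $Sx=0$.

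Choose a piecewise smooth odd map $w$ with
$$w^\perp=b,\qquad w(0,\cdot)=0,\qquad w(1,\cdot)=\Gamma_*.$$
This is possible because these conditions and continuity prescribe $w^\parallel$ only on the boundary of each side, compatibly at its corners.

*Additional choices for $N=5$.* On each side, measure $\theta$ from its initial end. By (3) and $a_q=a_{q'}+1$, the sets $a(\{s_0\}\times[3,4])$ and $a(\{1\}\times[3,4])$ are disjoint. This survives the small change made in Lemma 3.7. Let $\chi_2$ be smooth, equal to $0$ near the first set and to $1$ near the second. We require
$$w^\parallel=\beta:=\mathbf 1_{s\geq s_0}\,\chi_2(a+1)\,a\quad\text{on the piece }q'.$$
This agrees with the boundary values of $w$, and $\beta$ is locally a smooth function of $a$.

Let $\chi_1(\theta)$ be smooth, equal to $1$ on $[3,4]$ and supported very near that interval. For a function $\psi$ on $\Omega$, extended by zero, put
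$$v[\psi]=\chi_1(\theta)\Big(\int_0^b\psi(b',a)\,db'-\mathbf 1_{s\geq s_0}\,\chi_2(a)\int_0^1\psi(b',a)\,db'\Big).$$
This vanishes on the boundary of the side and on the piece $q'$. On the piece $q$ it satisfies $\{v[\psi],a\}=J\,\psi\circ y$.

On each side let $v^0=v[-\partial_a(F(b)\circ y_q^{-1})]$. By Lemma 3.7(iii), $v^0$ is continuous and piecewise smooth. By construction,
$$\{v^0_q-v^0_{q'},a_q\}+\{b_q,F(b)\}=0. \tag{7}$$
For $N\geq7$ put $v^0=0$, and let $q$ be any fixed index.

*The unknowns.* Refine the cells into triangles on which all $a_j,b_j$ are affine and all $w_j,v^0_j$ are smooth. Translate these triangles to all pieces and use them to define $\Lambda^0$ and $\Lambda^1$.

Let $\mathcal X$ be the Banach space of triples $(n,t,v)$ of $\Lambda^1$ functions on $\Sigma_0\sqcup\Sigma_1$ that vanish on the boundary of each side and satisfy:

- $\sum_{j\in G}(-1)^jt_j=0$ for every group $G$;
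- if $N\geq7$, then $v=0$;
- if $N=5$, then $t_q=t_{q'}=0$ and $\{n_q-n_{q'},a_q\}=0$.

For $(n,t,v)\in\mathcal X$ define
$$x=\Gamma+i^{l+1}t+\mathcal P\big(\varepsilon w+\varepsilon i^ln+\varepsilon^2i^l(v^0+v)\big). \tag{8}$$
This map is balanced, with $x(0,\cdot)=\Gamma_*$ and $x(1,\cdot)=(1+\varepsilon)\Gamma_*$. Its Jacobian is $\varepsilon\mathcal J$, where $\mathcal J\in\Lambda^0$ is a continuous polynomial in $(\varepsilon,n,t,v)$ and
$$\mathcal J|_{\varepsilon=0}=\{b+n,a+t\}.$$

We want all $\mathcal J_j$ to agree. For $N=5$, equation (6) gives
$$\mathcal J_q-\mathcal J_{q'}=\{(b+n)_q-(b+n)_{q'},\,a_{q'}+\varepsilon\beta\}+\varepsilon\mathcal M,$$
where $\mathcal M$ is again polynomial and
$$\mathcal M|_{\varepsilon=0}=\{(v^0+v)_q-(v^0+v)_{q'},a_q\}+\{(b+n)_q,F(b+n)\}.$$
The bracket in the first formula vanishes, by (5), the definition of $\mathcal X$ and the choice of $\beta$.

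Let $\mathcal F_\varepsilon(n,t,v)$ have components $\mathcal J_j-\mathcal J_q$, $j\neq q$, on both squares. For $N=5$, replace the component $q'$ by $\mathcal M$. By (5) and (7), $\mathcal F_0(0)=0$.

**Proposition 4.2.** *The derivative $D\mathcal F_0(0):\mathcal X\to(\Lambda^0)^{N-1}$ is surjective.*

*Proof.* The linearizations of $\mathcal J_j$ and $\mathcal M$ are
$$L_j=\{n_j,a_j\}+\{b_j,t_j\},$$
$$M=\{v_q-v_{q'},a_q\}+\{n_q,F(b)\}+\{b_q,F(n)\}.$$

*Step 1: the symbol.* Work on one triangle, taking $n_{q'}=n_q$ if $N=5$. Let $\xi\in\mathbb C^2\setminus\{0\}$. In a free group, at most one index has $\xi\wedge da_j=0$, by (G1). For that index $db_j\wedge\xi\neq0$, by (5). We prescribe its $L_j$ by means of $t_j$, and choose another $t_k$ to satisfy the group constraint. We then prescribe the remaining $L_k$ by means of $n_k$. This proves that the symbol is onto for $N\geq7$.

For $N=5$ we must also prescribe $M$. If $\xi\wedge da_q\neq0$, take $n_q=0$ and use $v_q$. Otherwise use $n_q$: it does not affect $L_q$, and $\xi\wedge dF(b)\neq0$ by Lemma 3.7(ii).

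By Lemma 4.1, the range contains all data satisfying finitely many moment conditions on each triangle. A linear functional vanishing on the range is therefore integration against piecewise polynomials $f_j$, $j\ne q$. We must show that these vanish.

*Step 2: reduction to functions of $a$.* If $N=5$, testing with $(0,0,v[\psi])$ for smooth $\psi$ supported inside $\Omega$ gives $f_{q'}=0$. In all cases put $f_q=-\sum_{j\neq q}f_j$, and regard $(f_j)$ as one function $f$ on $\Sigma_0\sqcup\Sigma_1$. In the coordinates $(b,a)$,
$$\sum_{l=0,1}\int f\,(\partial_bn+\partial_at)\,db\,da=0 \tag{9}$$
for all $(n,t,0)\in\mathcal X$.

Fix a side, and let $O$ be the image under $y$ of the interior of its free region. We may take $n=\int_0^b\psi$ for any $\psi\in C_c^\infty(O)$ with $\int_0^1\psi\,db=0$. Hence $f=\varphi(a)$ on $O$ for some bounded function $\varphi$. By (W), $\varphi$ is defined on all of $(-1,1)$.

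*Step 3: $\varphi$ is constant.* Given $c\in(-1,1)$, property (W) provides a segment inside an original cell on which a free $a_j$ equals $c$. The function $J$ does not jump across this segment, since by (5) it is a tangential derivative of the PL function $b_j$. So $J$ is constant on some small disc centered on the segment.

Let $k=j\pm1$ belong to the same group. Test with $t_j=t_k$ smooth and supported in the disc, all other components being zero. This gives
$$\varphi'(a_j)+\varphi'(a_k)=0$$
in distributions on the disc. As $(a_j,a_k)$ are coordinates there, $\varphi'$ is constant near $c$. Hence it is constant on $(-1,1)$, and the same identity shows that it is zero. Thus $f$ equals a constant $C_l$ on the free pieces of side $l$.

*Step 4: the constants vanish.* If $N=5$, let $\psi$ be given on both pair pieces of side $l$ by one smooth function supported inside a triangle. Add an element of $C_c^\infty(O)$ so that $\int_0^1\psi\,db=0$, which is possible by (W). Then $n=\int_0^b\psi$ is admissible in (9), and we obtain $f_q+f_{q'}=2C_l$.

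For every $N$, the identity $\sum_jf_j=0$ on $R'$ and $R''$ now reads
$$(m+1)C_0+mC_1=0=mC_0+(m+1)C_1.$$
So $C_0=C_1=0$, and all the $f_j$ vanish. ∎

### 4.3. Proof of the existence theorems

We use two classical results.

- *Graves* [7]. Let $L$ be a bounded operator between Banach spaces such that each $g$ has a preimage of norm at most $C\|g\|$. If $\mathcal F-L$ is $\frac1{2C}$-Lipschitz on the ball of radius $r$ about $0$ and $\|\mathcal F(0)\|\le\frac r{4C}$, then $\mathcal F$ has a zero in that ball.
- *Ball* (a special case of [1, Theorem 2]). Consider a Lipschitz map on the closure of a bounded connected Lipschitz domain. If it is the identity on the boundary and its Jacobian is bounded below by a positive constant, then it is a homeomorphism of that closure. Its inverse is a Sobolev map whose differential is the inverse matrix, and hence is Lipschitz.

*Proof of Theorem 1.2, (c)⇒(b).* By Proposition 4.2 and Graves' theorem, for small $\varepsilon>0$ the map $\mathcal F_\varepsilon$ has a zero as close to $0$ as we wish. The corresponding map (8) is Lipschitz. Its Jacobian $\varepsilon\mathcal J$ has period $2$ in $\theta$. It is bounded below by a positive constant, because $\mathcal J$ is uniformly close to $J$.

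Identify $[0,1]\times\mathbb R/4N\mathbb Z$ with the frame $\mathbb A=\{1\le\|z\|_\infty\le1+\varepsilon\}$ through $(s,\theta)\mapsto(1+\varepsilon s)\Gamma_*(\theta)$. Then $x$ is the identity on $\partial\mathbb A$. By Ball's theorem it is a bi-Lipschitz homeomorphism onto $\mathbb A$. Define
$$T(x(s,\theta))=x(s,\theta+4).$$
This map is Lipschitz and $T^{(N)}=Id$. It preserves area because the Jacobian of $x$ is periodic, and it is flat because $Sx=0$.

On both boundary curves, $T$ is a scaled copy of $\Gamma_*(\theta)\mapsto\Gamma_*(\theta+4)$. Its scaled copies on the frames $(1+\varepsilon)^{-k}\mathbb A$, $k\geq1$, therefore fit together, and they have the same Lipschitz constant. With $T(0)=0$ they define a Lipschitz flat cyclic map of $Q_2$, whose inverse is $T^{(N-1)}$. Take products and apply Lemma 1.1. ∎

*Proof of Theorem 1.4.* It suffices to treat one factor $\rho$, extended to an even function on the plane that is $C^2$-close to $1$. Fix $\varepsilon$ and the zero above so small that $D\mathcal F_\varepsilon$ is still surjective there. For fixed $\varepsilon$, our system is equivalent, by scaling one component, to $\mathcal J_j-\mathcal J_q=0$. Replace it by
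$$\rho(x_j)\mathcal J_j-\rho(x_q)\mathcal J_q=0 .$$
On bounded subsets of $\mathcal X$, the change has size and Lipschitz constant $O(\|\rho-1\|_{C^2})$. Graves' theorem gives a nearby solution. Since $\rho$ is even, $\rho(x)\mathcal J$ has period $2$, so the resulting map preserves $\rho\,dz$ on $\mathbb A$.

Apply this to each of the functions $\rho((1+\varepsilon)^{-k}\,\cdot)$. They obey the same $C^2$ bound, so the Lipschitz constants are uniform. The boundary values are unchanged, and we glue as before. ∎

## 5. Odd dimensions

When $dN$ is odd, continuity is lost, but finitely many cuts suffice in the following cases.

**Proposition 5.1.** *Suppose that $d\geq2$ and $N\ne3$, or that $N=3$ and $d$ is a multiple of $3$. Then some flat cyclic map on $Q_d$ is Lipschitz on the interior of each member of a finite partition into polytopes.*

*Proof.* By Theorem 1.2 and products, it suffices to treat $d=3$ and odd $N$. We ignore null sets.

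For $u\in[-\frac12,\frac12]^3$ and signs with $\sigma_1\sigma_2\sigma_3=1$, put
$$\begin{aligned}
X_1&=(-2u_1,\ u_2+\tfrac{\sigma_2}2,\ u_3-\tfrac{\sigma_3}2),\\
X_2&=(u_1-\tfrac{\sigma_1}2,\ -2u_2,\ u_3+\tfrac{\sigma_3}2),\\
X_3&=(u_1+\tfrac{\sigma_1}2,\ u_2-\tfrac{\sigma_2}2,\ -2u_3).
\end{aligned}$$
Each coordinate is the coupling of [5], with the doubled entry in a different position. The sum $X_1+X_2+X_3$ is zero. Any two of the signs take each of their four values once. So each $X_k$ maps the four copies of the small cube bijectively onto $Q_3$, with absolute Jacobian $2$.

Cut the concentric cube of measure $3/N$ into three congruent slabs. Their centers sum to zero. Carry $X_k$ to the $k$-th slab by a common linear map and a translation.

Cut the part of the remaining region with $x_1>0$ into $(N-3)/2$ polyhedra of measure $1/N$. Parametrize these by piecewise affine bijections $Y_k$, with the same domain and the same absolute Jacobian as the new $X_k$. This is possible because polyhedra of equal volume can be cut into simplices of matching volumes.

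Let $T$ permute $X_1,X_2,X_3,Y_1,-Y_1,Y_2,-Y_2,\dots$ cyclically. ∎

## 6. Conclusion

For the uniform measure on the closed cube, we have determined all pairs $(d,N)$ admitting a continuous, a Lipschitz or a $C^1$ cyclic optimal map. Proposition 5.1 and the one-dimensional result of [4] also settle almost everywhere differentiability for $N\neq3$: it can be achieved exactly when $d\geq2$ or $N$ is even.

Two questions remain open. We do not know whether an almost everywhere differentiable solution exists when $N=3$ and $d\geq2$ is not a multiple of $3$. We also do not know whether the homeomorphisms of Theorem 1.2 can be taken piecewise affine.
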